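\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wh}{\widehat}

\title{A Short Proof and a Correction for Doubly Protected\\ Survival Estimation with External Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial with a censored endpoint and few controls can gain precision by borrowing external controls. \citet{gao2025} proposed a borrowing estimator of the restricted mean survival time difference, and stated that it is doubly robust, asymptotically normal, efficient, and more precise than the trial-only estimator. We give an elementary proof of its asymptotic theory. The estimator is built from one Stieltjes integral against the process $\one(T>u)/S(u)$, and its properties follow from the mean and covariance of that process and integration by parts. Double robustness and normality hold in full. The efficiency claims hold when the two control groups share a censoring law, but an exponential example shows that they are false in general. We derive the exact variance comparison and prove that changing one weight restores them.
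\end{abstract}

\section{Introduction}

When a randomized trial can enroll only a few controls, it is natural to add controls from earlier studies or from routine care. These patients may differ from the trial population in their covariates, in their prognosis given the covariates, and in how long they are followed. \citet{gao2025} handle the first difference by weighting and the second by keeping only a comparable subset. Their main result is their Theorem~4, which says that the resulting estimator is asymptotically normal and improves on the trial-only estimator by an explicit amount. It rests on their Theorem~2, on the efficient influence function (EIF), and their Theorem~3, on double robustness, normality and efficiency under full borrowing. We call these statements G4, G2 and G3, and treat all three by one argument. The third difference, in follow-up, turns out to invalidate their efficiency clauses, so those clauses must be corrected before they can be proved.

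\section{Related Work}

\paragraph{Borrowing with Uncensored Outcomes}
\citet{li2023} derived the efficient way to combine concurrent and external controls that share a conditional mean, which weights the two sources by a ratio of variances. \citet{gao2025a} added the selection of comparable controls.

\paragraph{Borrowing with Survival Outcomes}
\citet{gao2025} carry the variance ratio over to censored data. Their proof decomposes a full-data tangent space, passes to the observed data through the coarsening theory of \citet{tsiatis2006}, simplifies the resulting martingale integrals, and repeats the derivation for the comparable subset. \citet{su2025}, who allow competing risks, and \citet{liu2026}, who differentiate a product integral along submodels, obtain an EIF that pools the risk sets of the sources instead. The efficient weight below is theirs, and its gain over the trial-only estimator is a case of Corollary~1 of \citet{su2025}.

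\paragraph{Double Robustness under Censoring}
Augmented censoring weights go back to \citet{robins1992}. The bias formula in our Theorem~\ref{thm:id} has the form of the remainder of \citet{westling2024}, an instance of the Duhamel equation \citep{gill1990}. \citet{ying2023} studies doubly robust estimating functions written as Stieltjes integrals. The passage between the censoring and event forms of the augmentation is known; see \citet[Lemma~4]{jain2026} and \citet[Theorem~3.2]{mukhin2026}. The link between robust estimating functions and influence functions is studied by \citet{robins2001}, \citet{ying2024} and \citet{chen2026}. We use these ideas but assume none of these results.

\paragraph{Our Contributions}
The first contribution is a short, self-contained proof. We condition on the censoring time, after which every weight is nonrandom and only two moments of one process are needed. The mean gives double robustness, normality and pathwise differentiability. The covariance gives every variance formula. One explicit submodel gives efficiency. No tangent space is characterized, and no coarsening projection, martingale theorem or product-integral derivative is used. The trial-only, full-borrowing, selective and pooled estimators are all cases of the same calculation.

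The second contribution is the correction. For the estimator of \citet{gao2025} we prove the influence function formulas of G2, the remainder bound of G3, and the normal limits of G3 and G4, under any censoring laws allowed there. The efficiency asserted in G2(b,c) and G3 and the variance reduction asserted in G4 fail in general (Section~\ref{sec:example}). Theorem~\ref{thm:gain} determines when the estimator is efficient and supplies the term missing from G4.

\section{Methodology}

\subsection{Notation, Assumptions and Identification}

A subject has covariates $X$, a trial indicator $R$, a treatment $A$ that is $0$ outside the trial, an event time $T=T^{(A)}$ and a censoring time $C$. Put $Y=\min(T,C)$ and $\Delta=\one(T<C)$. A label $B\in\{0,1\}$ marks the comparable external controls, so G2 and G3 concern $B\equiv1$. We treat $B$ as known until Section~\ref{sec:select}. The data are $N$ independent copies of $V=(Y,\Delta,A,X,R,B)$, with law $\PP$ and empirical law $\PP_N$. The argument $X$ is usually suppressed, $\|\cdot\|$ is the $L_2(\PP)$ norm, and $\int_0^t$ is an integral over $(0,t]$.

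Write $p=P(R=1)$, $\pi_R=P(R=1\mid X)$, $q=\pi_R/(1-\pi_R)$, $\pi_A=P(A=1\mid X,R=1)$ and $m=P(B=1\mid X,R=0)$. The treated subjects, concurrent controls and comparable external controls form groups $g=1,c,e$, with indicators $Z_g$ and probabilities $\pi_g=\E(Z_g\mid X)$:
\begin{align*}
Z_1&=RA, & Z_c&=R(1-A), & Z_e&=(1-R)B,\\
\pi_1&=\pi_R\pi_A, & \pi_c&=\pi_R(1-\pi_A), & \pi_e&=(1-\pi_R)m.
\end{align*}
Arm $a$ consists of the groups in $I_a$, where $I_1=\{1\}$ and $I_0=\{c,e\}$. Let $S_a(u)=P(T^{(a)}>u\mid X,R=1)$ and $G_g(u)=P(C>u\mid X,Z_g=1)$. For a finite measure $\nu$ on $[0,\tau]$, the targets are
\[
\theta_a=\int\E\{S_a(t)\mid R=1\}\,\nu(dt),\qquad \theta=\theta_1-\theta_0 .
\]
Lebesgue measure gives the restricted mean survival time (RMST), and a point mass gives survival at one time.

\begin{assumption}[Randomization and comparability]\label{a:1}
$P(T>u\mid X,Z_g=1)=S_a(u)$ for $g\in I_a$ and $u\le\tau$.
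\end{assumption}

\begin{assumption}[Independent censoring]\label{a:2}
$T$ and $C$ are independent given $X$ and $Z_g=1$. On $[0,\tau]$, the curves $S_a$ and $G_g$ start at $1$ and are absolutely continuous, with hazards $\lambda_a$ and $\lambda_g^C$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:3}
For some $\eta>0$ and every value of $X$, we have $\pi_A,\pi_R\in[\eta,1-\eta]$ and $S_a(\tau),G_g(\tau)\ge\eta$.
\end{assumption}

These conditions follow from the setting and assumptions of \citet{gao2025}, with comparability required only where $B=1$. Where $m=0$, any curve with the stated properties may serve as $G_e$.

A \emph{working curve} $\bar S(u\mid X)$ is right-continuous and nonincreasing on $[0,\tau]$, starts at $1$, and is bounded away from $0$. A \emph{weight} for arm $a$ is a process
\[
W(u)=\one(C>u)\sum_{g\in I_a}Z_g\,h_g(u,X),
\]
where each $h_g$ is continuous in $u$, with supremum and total variation bounded uniformly in $X$. Define
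\begin{equation}\label{eq:F}
F(t;\bar S,W)=R\,\bar S(t)+\bar S(t)\int_0^tW\,d\bar L,\qquad \bar L(u)=\frac{\one(T>u)}{\bar S(u)} .
\end{equation}
This is a function of the observed data, because in group $g\in I_a$ the integral equals
\begin{equation}\label{eq:obs}
\int_0^t\one(Y>u)\,h_g(u)\,d(1/\bar S)(u)-\Delta\one(Y\le t)\frac{h_g(Y)}{\bar S(Y-)} .
\end{equation}

\begin{theorem}\label{thm:id}
Under Assumptions \ref{a:1} to \ref{a:3}, let $\bar S$ be a working curve, $W$ a weight for arm $a$, and $H(u)=\E\{W(u)\mid X\}$. Then
\[
\E\{F(t;\bar S,W)\mid X\}-\pi_RS_a(t)=\bar S(t)\int_0^t(H-\pi_R)\,d(S_a/\bar S).
\]
\end{theorem}

The right side vanishes if the curve is correct, $\bar S=S_a$, or if the weight is \emph{balanced}, $H\equiv\pi_R$. In either case $\theta_a=p^{-1}\int\E F\,d\nu$. The proof is in Appendix~\ref{p:id}.

\subsection{Efficient Integrative Estimation with Comparable Controls}

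A \emph{ratio} is a bounded function $r(t,u,X)\ge0$ that is continuous in $u$, with uniformly bounded variation in $u$. It sets the weight of an external control relative to a concurrent one. Put
\[
\kappa=(1-\pi_A)q,\qquad D=rm+\kappa,\qquad k_1=1/\pi_A,\qquad k_c=q/D,\qquad k_e=rq/D .
\]
Since $\pi_cq=\pi_R\kappa$ and $\pi_eq=\pi_Rm$,
\begin{equation}\label{eq:balance}
\sum_{g\in I_a}\pi_gk_g=\pi_R\qquad(a=0,1).
\end{equation}
Hence, for each $t$, the weight $W_a$ with $h_g=k_g/G_g$ is balanced. Define
\[
f_a=\int F(t;S_a,W_a)\,\nu(dt),\qquad \psi_a=\frac{f_a-R\theta_a}{p},\qquad \psi=\psi_1-\psi_0,\qquad \V(r)=\E\psi^2 .
\]
With hats denoting fitted nuisance functions, the estimator solves the corresponding estimating equation:
\[
\wh\theta(r)=\PP_N(\wh f_1-\wh f_0)/\PP_NR .
\]
Three ratios matter.
\begin{itemize}
\item The ratio $r=0$ gives the trial-only estimator.
\item A ratio $r(t,X)$ free of $u$ gives the influence functions and estimators of \citet{gao2025}, as checked in Appendix~\ref{p:prelim}. Their $r$ is the ratio of the variances of $\one(T>t)$ in the two control groups. Given $X$ these variances are equal, so their choice is $r=1$. Our results also cover any other bounded $r(t,X)$.
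\item The ratio $r^{\eff}=G_e(u)/G_c(u)$ gives $h_c=h_e$, and so pools the two risk sets.
\end{itemize}

The model consists of all laws of $V$ that satisfy Assumptions \ref{a:1} to \ref{a:3} for some $\eta$. A mean-zero $\phi$ is an influence function of a parameter if the parameter has derivative $\E(\phi s)$ along every submodel that is differentiable in quadratic mean with score $s$. It is the EIF if it also lies in the closed linear span of the scores, and its variance is then the semiparametric bound \citep[Section~25.3]{vdv1998}.

\begin{theorem}\label{thm:eif}
Under Assumptions \ref{a:1} to \ref{a:3}:
\begin{enumerate}
\item[(a)] For every ratio, $\psi_1$, $\psi_0$ and $\psi$ are influence functions of $\theta_1$, $\theta_0$ and $\theta$.
\item[(b)] $\psi_1$ is the EIF of $\theta_1$. For $r=r^{\eff}$, $\psi_0$ and $\psi$ are the EIFs of $\theta_0$ and $\theta$. The semiparametric bound for $\theta$ is therefore $\V(r^{\eff})$.
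\end{enumerate}
\end{theorem}

If $G_c=G_e$, then $r^{\eff}=1$ and Theorem~\ref{thm:eif} gives all of G2. The proof is in Appendix~\ref{p:eif}.

For estimation, let
\begin{align*}
\delta(t)&=\|\wh\pi_A-\pi_A\|+\|\wh\pi_R-\pi_R\|+\|\wh m-m\|+\max_g\sup_{u\le t}\|\wh\lambda^C_g(u)-\lambda_g^C(u)\|,\\
\err_N&=\sup_{t\le\tau}\ \delta(t)\max_a\|\wh S_a(t)-S_a(t)\| .
\end{align*}

\begin{assumption}[Nuisance estimation]\label{a:4}
(i) The fitted functions obey the bounds of Assumption~\ref{a:3}, each $\wh S_a$ is a working curve, $\wh G_g=\exp(-\int_0^{\cdot}\wh\lambda_g^C)$ with $\wh\lambda_g^C\ge0$, and $\wh m\in[0,1]$. The ratio $\wh r$ is bounded and Lipschitz in $u$, with fixed constants.
(ii) At all fixed time arguments, $\wh\pi_A,\wh\pi_R,\wh m,\wh r,\wh S_a,\wh G_g$ are consistent in $L_2(\PP)$.
(iii) The fits are cross-fitted over a fixed number of folds, or the $\wh f_a$ lie in a fixed Donsker class.
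\end{assumption}

\begin{theorem}\label{thm:dr}
Under Assumptions \ref{a:1} to \ref{a:4}, for every ratio,
\[
\wh\theta(r)-\theta=\PP_N\psi+O_P(\err_N)+o_P(N^{-1/2}).
\]
If $\err_N=o_P(N^{-1/2})$, then $N^{1/2}\{\wh\theta(r)-\theta\}\overset{d}{\to}\mathcal N\{0,\V(r)\}$.
\end{theorem}

For $\wh m=m=1$, $\err_N$ is the product bound of G3, and $\err_N=o_P(N^{-1/2})$ is its rate condition, with the free time argument read uniformly. As in the original proof, the product bounds the second-order remainder and not the whole error. That proof also invokes (iii). The conditions on $\wh r$ and $\wh m$ are left unstated there. The Lipschitz condition is empty for ratios free of $u$. It holds for $\wh r=\wh G_e/\wh G_c$ if the fitted censoring hazards are uniformly bounded, and then $\wh\theta(r^{\eff})$ attains the semiparametric bound. The proof is in Appendix~\ref{p:dr}.

\subsection{Selective Borrowing and the Efficiency Gain}\label{sec:select}

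Let $\wh\theta^{\mathrm{adapt}}(r)$ be $\wh\theta(r)$ computed from estimated labels. Selection is \emph{consistent} if, with probability tending to one, all estimated labels are correct. \citet{gao2025} require their penalty to be chosen so that this holds, and it is a hypothesis here too. For $g\in I_a$ put
\[
y_g(u)=\pi_gG_g(u),\qquad
w_g(u)=\frac1{G_g(u)}\int_{[u,\tau]}S_a(t)k_g(t,u)\,\nu(dt),\qquad
\mu(u)=\int_{[u,\tau]}S_0(t)\,\nu(dt).
\]

\begin{theorem}\label{thm:gain}
Suppose Assumptions \ref{a:1} to \ref{a:3} hold.
\begin{enumerate}
\item[(a)] If Assumption~\ref{a:4} holds, $\err_N=o_P(N^{-1/2})$ and selection is consistent, then
\[
N^{1/2}\{\wh\theta^{\mathrm{adapt}}(r)-\theta\}\overset{d}{\to}\mathcal N\{0,\V(r)\}.
\]
\item[(b)] For every ratio,
\begin{equation}\label{eq:excess}
\V(r)-\V(r^{\eff})=\frac1{p^2}\,\E\int_0^\tau\frac{y_cy_e}{y_c+y_e}\,(w_c-w_e)^2\,d(1/S_0).
\end{equation}
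\item[(c)] Let $r$ depend on $X$ only. For $g=c,e$ put $V_g^*=\int_0^\tau(\mu^2/G_g)\,d(1/S_0)$. Put $r^*=V_c^*/V_e^*$, with $0/0=1$, and $D^*=r^*m+\kappa$. The gain over the trial-only estimator is
\begin{equation}\label{eq:gain}
\V(0)-\V(r)=\E\left\{\frac{\pi_R\,r\,m}{p^2D(1-\pi_A)}\,\frac{D^*}{D}\,\frac{r}{r^*}\,V_c^*\right\}
+\E\left\{\frac{2\pi_R\,q\,r\,m}{p^2D^2}\,(V_c^*-rV_e^*)\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (c) covers $r=1$ for the RMST, and any $r(t,X)$ for survival at a single time $t$. In the latter case, the first expression in braces is the formula of G4, in the form reached in Appendix~A.5 of \citet{gao2025}. (Their main text prints it with the opposite sign and without the star on the last factor.) The second term is missing there. It vanishes when $r=r^*$, in particular when $r=1$ and $G_c=G_e$. Thus G4 holds under a common censoring law.

For the RMST, part (b) has two further consequences. At $r=1$ we have $w_c-w_e=(q\mu/D)(1/G_c-1/G_e)$. So the original estimator is efficient if and only if
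\[
\E\Big\{m\int_0^\tau(G_c-G_e)^2\lambda_0\,du\Big\}=0 .
\]
At $r=0$ we have $w_e=0$ and $w_c>0$ on $[0,\tau)$. So $\V(r^{\eff})\le\V(0)$ under all censoring laws, strictly if and only if $P\{m>0,\ S_0(\tau)<1\}>0$. With the ratio $r^{\eff}$, the guarantee intended in G4 therefore holds in general. The proof of Theorem~\ref{thm:gain} is in Appendix~\ref{p:gain}.

\section{A Counterexample}\label{sec:example}

Take no covariates, $\pi_R=\pi_A=1/2$, $B\equiv1$, and the RMST up to $\tau=2$. Let event times be exponential with rate $1$ in all groups. Let censoring be independent and exponential, with rate $1$ in the trial and rate $\gamma$ outside it. Use the true nuisance functions and labels, so that all our hypotheses hold. The variance ratio of \citet{gao2025} is $r=1$. Also $V_c^*=v(1)$ and $V_e^*=v(\gamma)$, where
\[
v(\gamma)=\int_0^2(e^{-u}-e^{-2})^2e^{(1+\gamma)u}\,du .
\]
With $q=m=1$, $\kappa=1/2$ and $D=3/2$, equation \eqref{eq:gain} becomes
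\[
\V(0)-\V(1)=\tfrac89\{4v(1)-v(\gamma)\}.
\]
Direct integration gives
\[
v(1)=\tfrac12+2e^{-2}-\tfrac12e^{-4}\approx0.762,\qquad
v(3)=\tfrac1{12}e^4-\tfrac12+\tfrac23e^{-2}-\tfrac14e^{-4}\approx4.135 .
\]
The gain is about $2.03$ at $\gamma=1$ and about $-0.97$ at $\gamma=3$, and it tends to $-\infty$ as $\gamma\to\infty$. The formula of G4 is positive throughout, so it fails under either sign convention. At $\gamma=3$, borrowing perfectly comparable controls is worse than ignoring them, which also refutes efficiency in G2(b,c) and G3.

\section{Discussion}

The same calculation explains both the robustness and the loss of precision. Robustness needs only the balance equation \eqref{eq:balance}, which every ratio satisfies. Efficiency needs controls who have the same covariates and are still at risk to receive the same weight. The original estimator weights each source by its own inverse censoring probability, so a few survivors from a heavily censored source can dominate its variance.

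We have not proved that any particular rule selects consistently. For the pooled estimator, the Lipschitz condition on $\wh r$ is a real restriction, although the original estimator does not need it.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{p:prelim}

\begin{lemma}[Two moments]\label{l:mom}
Let $T>0$ have survival function $S$ with $S(\tau)>0$, and let $L(u)=\one(T>u)/S(u)$. For a nonrandom working curve $\bar S$ and a nonrandom bounded function $h$,
\[
\E\int_0^th\,d\bar L=\int_0^th\,d(S/\bar S),\qquad
\E\Big(\int_0^th\,dL\Big)^2=\int_0^th^2\,d(1/S).
\]
\end{lemma}

\begin{proof}
We have $\E\bar L(u)=S(u)/\bar S(u)$ and $\E[\{L(u)-1\}\{L(v)-1\}]=1/S(u\wedge v)-1$. The measures $d\bar L$ and $dL$ have bounded total variation, and a finite signed measure is determined by its distribution function. So the mean of $d\bar L$ is $d(S/\bar S)$, and the mean of $dL\otimes dL$ is $d(1/S)$ placed on the diagonal. Integrate $h$ and $h\otimes h$.
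\end{proof}

We apply the lemma conditionally on $X$, $C$ and $Z_g=1$, for $g\in I_a$. Under this conditioning, weights are nonrandom and $T$ has survival function $S_a$, by Assumptions \ref{a:1} and \ref{a:2}.

Integration by parts in \eqref{eq:F} gives
\begin{equation}\label{eq:parts}
F(t;\bar S,W)=\{R-W(0)\}\bar S(t)+W(t)\one(T>t)-\int_0^t\one(T\ge u)\frac{\bar S(t)}{\bar S(u-)}\,dW(u).
\end{equation}

\begin{lemma}[Continuity]\label{l:cont}
$|F(t;\bar S,W)|$ is bounded in terms of the supremum and total variation of $W$ alone. If, in probability, $\bar S_n(u)\to S_a(u)$ for each $u$ and $\sup_u|W_n-W|\to0$, then $F(t;\bar S_n,W_n)\to F(t;S_a,W)$ in probability.
\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:parts}, since $\bar S(t)/\bar S(u-)\le1$. The $\bar S_n$ are monotone and $S_a$ is continuous, so convergence on finite grids gives uniform convergence in probability. Let $L=\one(T>\cdot)/S_a$. Since $S_a\ge\eta$, we get $\sup|\bar L_n-L|\to0$ in probability, and $\bar L_n$ has variation at most $4/\eta$ with probability tending to one. Now write
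\[
\int_0^t W_n\,d\bar L_n-\int_0^t W\,dL=\int_0^t(W_n-W)\,d\bar L_n+\int_0^t W\,d(\bar L_n-L).
\]
The first term tends to zero, and so does the second after integration by parts.
\end{proof}

\paragraph{Agreement with the original formulas}
Let $dM_g^C(u)=d\one(Y\le u,\Delta=0)-\one(Y\ge u)\lambda_g^C(u)\,du$. Then $\one(T\ge u)\,d\{\one(C>u)/G_g(u)\}=-dM_g^C(u)/G_g(u)$. So if $r$ is free of $u$, \eqref{eq:parts} reads
\[
F(t;S_a,W_a)=\Big(R-\sum_{g\in I_a}Z_gk_g\Big)S_a(t)+\sum_{g\in I_a}Z_gk_g\left\{\frac{\one(Y>t)}{G_g(t)}+\int_0^t\frac{S_a(t)}{S_a(u-)}\frac{dM_g^C(u)}{G_g(u)}\right\}.
\]
For $a=0$ the first coefficient is $\{Rq(A-\pi_A)+r(Rm-qZ_e)\}/D$. After division by $p$, these are the functions $\phi_{S_1,\eff}$, $\phi_{S_0,\eff}$ (when $B\equiv1$) and $\phi^{\mathcal A}_{S_0,\eff}$ of \citet{gao2025}. The identity is pathwise, so it also holds for the fitted functions.

\subsection{Proof of Theorem~\ref{thm:id}}\label{p:id}

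By Lemma~\ref{l:mom}, $\E(\int_0^tW\,d\bar L\mid X)=\int_0^tH\,d(S_a/\bar S)$. Also $\E(R\mid X)=\pi_R$ and $S_a(t)-\bar S(t)=\bar S(t)\int_0^td(S_a/\bar S)$. Substitute these in \eqref{eq:F}. \qed

\subsection{Proof of Theorem~\ref{thm:eif}}\label{p:eif}

\emph{(a)} Let $\PP_\epsilon$ be a submodel with score $s$, and let $S_\epsilon$ and $\theta_\epsilon$ be its values of $S_a$ and $\theta_a$. Differentiability in quadratic mean and the Cauchy--Schwarz inequality give $\PP_\epsilon-\PP=\epsilon s\PP+o(\epsilon)$ in total variation. Consider $F_\epsilon(t)=F(t;S_\epsilon,W_a)$, which is bounded uniformly in $\epsilon$ and $t$ by Lemma~\ref{l:cont}. Its curve is correct under $\PP_\epsilon$, and its weight is balanced under $\PP$. Theorem~\ref{thm:id} therefore gives
\begin{equation}\label{eq:twice}
\E_\epsilon\{F_\epsilon(t)-RS_\epsilon(t)\mid X\}=0,\qquad \E\{F_\epsilon(t)-RS_a(t)\mid X\}=0 .
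\end{equation}
With $\sigma(X)$ the sign of $S_a(t)-S_\epsilon(t)$, it follows that
\[
\E\{\pi_R|S_a(t)-S_\epsilon(t)|\}=(\PP-\PP_\epsilon)\big[\sigma\{F_\epsilon(t)-RS_\epsilon(t)\}\big]=O(\epsilon).
\]
Next put $\phi_\epsilon=\int F_\epsilon\,d\nu-R\theta_\epsilon$. By \eqref{eq:twice}, $\PP_\epsilon\phi_\epsilon=0$ and $\PP\phi_\epsilon=p(\theta_a-\theta_\epsilon)$. Hence
\[
p(\theta_\epsilon-\theta_a)=(\PP_\epsilon-\PP)\phi_\epsilon=\epsilon\,\E(\phi_\epsilon s)+o(\epsilon).
\]
The last two displays show that $S_\epsilon(t)\to S_a(t)$ in probability and $\theta_\epsilon\to\theta_a$. By Lemma~\ref{l:cont} and dominated convergence, $\E(\phi_\epsilon s)\to p\,\E(\psi_as)$. So $\theta_\epsilon$ has derivative $\E(\psi_as)$ at $0$. Finally, $\E\psi_a=0$ by Theorem~\ref{thm:id}.

\emph{(b)} Let $L=\one(T>\cdot)/S_a$. Exchanging the integrals in $f_a$ gives, for every ratio,
\begin{equation}\label{eq:rep}
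\psi_a=s_a+\frac1p\sum_{g\in I_a}Z_g\int_0^\tau\one(C>u)\,w_g(u)\,dL(u),\qquad s_a=\frac Rp\Big(\int S_a\,d\nu-\theta_a\Big).
\end{equation}
If $a=1$ or $r=r^{\eff}$, all groups in arm $a$ have the same $w_g=w$. Put $Z=\sum_{g\in I_a}Z_g$, and let $\beta=-w/(pS_a)$ on $[0,\tau]$ and $\beta=0$ afterwards. Since $d(1/S_a)=(\lambda_a/S_a)\,du$, the calculation \eqref{eq:obs} gives
\[
\psi_a=s_a+Z\Big\{\Delta\beta(Y)-\int_0^Y\beta\lambda_a\,du\Big\}.
\]
Multiply the density of $(X,R)$ by $1+\epsilon s_a$. Multiply the event hazard in every group of arm $a$ by $1+\epsilon\beta$, and leave the other conditional laws unchanged. The functions $s_a$, $\beta$ and $\int_0^\tau\lambda_a\,du$ are bounded, and $\E s_a=0$. So for small $\epsilon$ this law is in the model, and its observed-data likelihood ratio is
\[
(1+\epsilon s_a)\Big[\{1+\epsilon\beta(Y)\}^{\Delta}\exp\Big(-\epsilon\int_0^Y\beta\lambda_a\,du\Big)\Big]^{Z}=1+\epsilon\psi_a+O(\epsilon^2),
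\]
uniformly in $V$. Thus $\psi_a$ is a score, and by (a) it is the EIF. The claims for $\psi$ follow by subtraction. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}\label{p:dr}

With $f=f_1-f_0$,
\[
(\PP_NR)\{\wh\theta(r)-\theta\}=p\,\PP_N\psi+(\PP_N-\PP)(\wh f-f)+\PP(\wh f-f),
\]
where under cross-fitting the last two terms are averaged over folds. We have $\PP_NR\to p$, and $\psi$ is bounded with mean zero. By the central limit theorem, it remains to bound the last two terms.

\emph{The empirical term.} Evaluate the fits at a new observation. The $\wh G_g$ are monotone and $\wh r$ is uniformly Lipschitz, so their consistency is uniform in $u$. Hence $\sup_u|\wh W_a-W_a|\to0$ in probability. Lemma~\ref{l:cont} and bounded convergence give $\|\wh f_a-f_a\|=o_P(1)$. Under cross-fitting, Chebyshev's inequality given the training data shows that the term is $o_P(N^{-1/2})$. In the Donsker case, use Lemma~19.24 of \citet{vdv1998}: if $\wh f_a$ lies in a Donsker class and $\|\wh f_a-f_a\|=o_P(1)$, then $(\PP_N-\PP)(\wh f_a-f_a)=o_P(N^{-1/2})$.

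\emph{The bias term.} Fix the fits, $a$ and $t$, and put $\rho_g=G_g/\wh G_g$. The identity \eqref{eq:balance} also holds with hats, so
\[
Q(u):=\E\{\wh W_a(u)\mid X\}-\pi_R=\wh\pi_R-\pi_R+\sum_{g\in I_a}\wh k_g(t,u)\{\pi_g\rho_g(u)-\wh\pi_g\}.
\]
Here $\wh k_g$ is bounded and Lipschitz in $u$, while $\rho_g$ is bounded, $\rho_g(0)=1$ and $\rho_g'=\rho_g(\wh\lambda_g^C-\lambda_g^C)$. By Minkowski's inequality, $\|Q(u)\|$ and, for almost every $u$, $\|Q'(u)\|$ are at most a constant times $\delta(u)$. Put $J=S_a/\wh S_a-1$, so that $J(0)=0$ and $\|J(u)\|\le\|\wh S_a(u)-S_a(u)\|/\eta$. Theorem~\ref{thm:id} and integration by parts give
\[
\PP\{F(t;\wh S_a,\wh W_a)-F(t;S_a,W_a)\}=\E\Big[\wh S_a(t)\Big\{Q(t)J(t)-\int_0^tQ'(u)J(u)\,du\Big\}\Big].
\]
By the Cauchy--Schwarz inequality, its absolute value is at most a constant times $\err_N$, uniformly in $t$. Integrate over $\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}\label{p:gain}

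\emph{(a)} When all labels are correct, $\wh\theta^{\mathrm{adapt}}(r)=\wh\theta(r)$. Apply Theorem~\ref{thm:dr}.

\emph{(b)} By Lemma~\ref{l:mom}, each integral in \eqref{eq:rep} has mean zero given $X$, $C$ and $Z_g=1$, and has conditional variance $\int_0^\tau\one(C>u)w_g^2\,d(1/S_a)$. The groups are disjoint, so
\begin{equation}\label{eq:var}
p^2\,\V(r)=p^2\,\E(s_1-s_0)^2+\E\int_0^\tau y_1w_1^2\,d(1/S_1)+\E\int_0^\tau(y_cw_c^2+y_ew_e^2)\,d(1/S_0).
\end{equation}
Only the last term depends on $r$. By \eqref{eq:balance}, $y_cw_c+y_ew_e=\pi_R\mu$. Therefore
\[
y_cw_c^2+y_ew_e^2=\frac{(\pi_R\mu)^2}{y_c+y_e}+\frac{y_cy_e}{y_c+y_e}(w_c-w_e)^2 .
\]
The first term is free of $r$, and the second vanishes at $r^{\eff}$. This proves \eqref{eq:excess}.

\emph{(c)} Now $w_g=k_g\mu/G_g$ for $g=c,e$, so the last integral in \eqref{eq:var} equals
\[
\pi_ck_c^2V_c^*+\pi_ek_e^2V_e^*=\pi_Rq\,(\kappa V_c^*+r^2mV_e^*)/D^2 .
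\]
At $r=0$ this is $\pi_RqV_c^*/\kappa$. Subtracting, and using $D^2-\kappa^2=rm(rm+2\kappa)$, leaves
\[
\frac{\pi_R\,q\,r\,m}{\kappa D^2}\big\{(rmV_c^*+\kappa rV_e^*)+2\kappa(V_c^*-rV_e^*)\big\}.
\]
Since $q/\kappa=1/(1-\pi_A)$ and $rmV_c^*+\kappa rV_e^*=D^*(r/r^*)V_c^*$, taking expectations and dividing by $p^2$ gives \eqref{eq:gain}. \qed

\end{document}
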